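# Validity of the Predict-Then-Debias Bootstrap by the Method of Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The Predict-Then-Debias bootstrap produces confidence intervals from data that are partly imputed by a machine learning model. Kluger, Lu, Zrnic, Wang and Bates (2025) proved that these intervals have asymptotically exact coverage. We give a short, self-contained proof of their theorem. Coverage is decided by the fraction of bootstrap replicates that fall below the true parameter. The $k$th moment of this fraction tends to the probability that a specified one of $k+1$ independent, identically distributed (IID) variables is the largest, namely $1/(k+1)$. The fraction is therefore asymptotically uniform, and the theorem follows. The proof uses no convergence of quantiles, no Pólya theorem, no conditional Slutsky lemma and no law of large numbers for the replicates. It allows the tuning matrix to depend on the replicates in any way, and it also covers the Gaussian speedup of the algorithm.

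## 1 Introduction

When a variable is expensive to measure, it is common to measure it on a few units and predict it on the rest. The Predict-Then-Debias (PTD) estimator, which goes back to Chen and Chen (2000), uses the measured units to remove the bias that the predictions introduce. Zrnic (2024) combined it with the percentile bootstrap. Kluger et al. (2025) extended that procedure to nonuniform sampling, and their main theorem (Theorem 3.1) shows that its coverage tends to the nominal level. Their proof tracks the random distribution function of the replicates through several approximations and then inverts it. We show that it is enough to compute the moments of one random number.

### 1.1 Problem setup

The data $\mathcal D$ consist of $N$ units. Unit $i$ has a proxy vector $\tilde X_i$ and a true vector $X_i$, and the latter is seen only if an indicator $I_i$ equals one. One estimation routine is run three times:

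1. On the true vectors of the units with $I_i=1$, it gives an estimate $\hat\theta^\bullet$ of the target $\theta\in\mathbb R^d$.
2. On the proxies of those units, it gives an estimate $\hat\gamma^\bullet$ of a proxy parameter $\gamma\in\mathbb R^d$.
3. On the proxies of the other units, it gives a second estimate $\hat\gamma^\circ$ of $\gamma$.

For $0<s<1$, let $Q_s$ denote the $\lceil sB\rceil$th smallest of $B$ numbers. This is the inverse of their empirical distribution function, the convention used in the proofs of Kluger et al. The procedure under study is their Algorithm 2.

> **PTD bootstrap.**
> 1. Independently for $b=1,\dots,B$, resample $N$ units with replacement and recompute the three estimates, obtaining $\hat\theta^{\bullet,(b)},\hat\gamma^{\bullet,(b)},\hat\gamma^{\circ,(b)}$.
> 2. Choose a $d\times d$ tuning matrix $\hat\Omega$, possibly using the output of step 1.
> 3. Form the replicates $\hat\theta^{(b)}=\hat\theta^{\bullet,(b)}+\hat\Omega\,(\hat\gamma^{\circ,(b)}-\hat\gamma^{\bullet,(b)})$.
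> 4. For each coordinate $j$, report the open interval $\mathcal C_j^{1-\alpha}=(Q_{\alpha/2},\,Q_{1-\alpha/2})$ computed from $\hat\theta_j^{(1)},\dots,\hat\theta_j^{(B)}$.

We want to show that $\mathbb P(\theta_j\in\mathcal C_j^{1-\alpha})\to1-\alpha$ as $N,B\to\infty$.

### 1.2 A short solution: count the replicates below the truth

Let $U$ be the fraction of the $\hat\theta^{(b)}_j$ that are at most $\theta_j$. Ties aside, the interval covers $\theta_j$ exactly when $U$ lies between $\alpha/2$ and $1-\alpha/2$. So we need $U$ to be asymptotically uniform.

Now $\mathbb E[U^k]$ is the probability that $k$ replicates picked at random from the list are all at most $\theta_j$. The error of a replicate is the error of the original estimate plus a resampling error. After scaling, these behave like $T_0$ and $T_1,\dots,T_k$, which are IID and symmetric. Hence

$$
\mathbb E[U^k]\;\longrightarrow\;\mathbb P\big(-T_0\text{ is the largest of }-T_0,T_1,\dots,T_k\big)=\frac1{k+1}.
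$$

These are the moments of the uniform distribution on $[0,1]$.

### 1.3 Our contribution

The theorems below are due to Kluger et al. (2025). Our contribution is the proof.

- We prove their Theorem 3.1 with no added hypothesis and no restriction on the relative growth of $N$ and $B$. The only tools are elementary facts about convergence in distribution in Euclidean space, bounded convergence and the Weierstrass approximation theorem.
- The proof never requires the tuned replicates to be conditionally independent. It therefore applies directly when $\hat\Omega$ is computed from the same resamples, as in their Subroutine 1.
- The same two propositions give their Theorem 3.2, on the Gaussian speedup.

### 1.4 Related work

We discuss only the arguments that lead from bootstrap consistency to coverage, and the sources of our ingredients.

**Quantile approaches:** The textbook argument shows that bootstrap quantiles converge and then applies Slutsky's lemma (Shao and Tu, 1995, Theorem 4.1; van der Vaart, 1998, Lemma 23.3). Appendix D of Kluger et al. (2025) extends it to an estimated tuning matrix and finitely many replicates. It needs a tightness lemma, a perturbation argument for conditional distribution functions, Pólya's theorem, a law of large numbers and a theorem on inverting distribution functions.

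**Joint convergence approaches:** Bücher and Kojadinovic (2019, Lemma 2.2) show that bootstrap consistency is equivalent to joint convergence of a statistic and several replicates to independent copies. Lam (2022) bases his cheap bootstrap on the same joint limit. Our Proposition 2.1 is a version of the easy direction of that equivalence, and we reprove it. For growing $B$, Bücher and Kojadinovic go on to prove uniform convergence of the empirical distribution function of the replicates, assuming that these are conditionally independent. We go directly from the joint limit to coverage.

**Rank approaches:** The closest work is that of Hall (1986), Paul and Kuchibhotla (2026) and Huang (2026), who study the rank of a statistic among its replicates. For a fixed tuning matrix, Proposition 1 and Theorem 1 of Paul and Kuchibhotla, together with Pólya's theorem, give the shortest earlier route that we know. One first shows that the ideal ($B=\infty$) bootstrap $p$-value is nearly uniform, and then passes to finite $B$. Their Remark 1 observes that, for fixed $B$, it suffices for that $p$-value to match the first $B$ uniform moments.

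These results give finite-sample bounds, which ours do not. However, Theorem 1 of Paul and Kuchibhotla and Theorem 3 of Huang assume conditionally IID replicates. Their versions for dependent replicates (Theorem 4 and Theorem 2, respectively) take as input a distance from exchangeability, measured in total variation or through the law of the rank itself. A further argument is thus needed to handle $\hat\Omega$. Table 1 compares the routes.

| Task | Kluger et al. | Rank approaches | This paper |
|---|---|---|---|
| Replace $\hat\Omega$ by its limit | Perturb conditional CDFs | Extra perturbation argument | Ordinary Slutsky lemma |
| Get uniform convergence to the limit CDF | Pólya's theorem | Pólya's theorem | Not needed |
| Account for finite $B$ | Law of large numbers | Order-statistic or concentration inequality | $k$ random indices rarely collide |
| Obtain $1-\alpha$ | Quantile convergence, then Slutsky | Approximate probability integral transform | Moments $1/(k+1)$, then Weierstrass |

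*Table 1: Steps from bootstrap consistency to coverage.*

**Sampling and moment arguments:** Studying a resampling distribution through two independent draws from it is an idea of Hoeffding (1952). Using $k$ draws to identify the law of a random measure is standard in the theory of exchangeability (Aldous, 1985). Reading $\int_0^1x^k\,dx$ as the chance that one of $k+1$ points is the largest is the billiard-table argument associated with Bayes (1763). We have not seen these ideas combined to prove bootstrap coverage.

## 2 Properties of randomly chosen replicates

This section states the assumptions and the two propositions on which both theorems rest. The proofs are in the appendix.

### 2.1 Formal setting and assumptions

Limits are taken along an arbitrary sequence of pairs $(N,B)$ with $N\to\infty$ and $B\to\infty$. Stack the estimates as $\hat\zeta=(\hat\theta^\bullet,\hat\gamma^\bullet,\hat\gamma^\circ)$, with target $\zeta=(\theta,\gamma,\gamma)$ and resampled versions $\hat\zeta^{(b)}$. Put

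$$
Z_0=\sqrt N(\hat\zeta-\zeta),\qquad Z_b=\sqrt N(\hat\zeta^{(b)}-\hat\zeta)\quad(1\le b\le B).
$$

Then $Z_0$ is a function of $\mathcal D$, and $Z_1,\dots,Z_B$ are IID given $\mathcal D$. None of these vectors involves $\hat\Omega$.

We number the assumptions as Kluger et al. do. The main theorem uses only the third.

**Assumption 1** (Sampling). The triples $(I_i,X_i,\tilde X_i)$ are IID, and $I_i$ is independent of $X_i$ given $\tilde X_i$. The probability $\pi(\tilde X_i)=\mathbb P(I_i=1\mid\tilde X_i)$ is known and bounded away from $0$ and $1$.

Write $W_i=I_i/\pi(\tilde X_i)$ and $\bar W_i=(1-I_i)/(1-\pi(\tilde X_i))$ for the weights that the estimation routine assigns to the two groups of units.

**Assumption 2** (Linearity). There are $\mathbb R^d$-valued functions $\Psi,\tilde\Psi$ such that $\Psi(X_i)$ and $\tilde\Psi(\tilde X_i)$ are centered and square integrable, and

$$
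Z_0=\frac1{\sqrt N}\sum_{i=1}^N\xi_i+o_p(1),\qquad \xi_i=\big(W_i\Psi(X_i),\;W_i\tilde\Psi(\tilde X_i),\;\bar W_i\tilde\Psi(\tilde X_i)\big).
$$

**Assumption 3** (Bootstrap consistency). For every nonzero $v\in\mathbb R^{3d}$:

- (i) $\sup_x\big|\mathbb P(v^{\mathsf T}Z_1\le x\mid\mathcal D)-\mathbb P(v^{\mathsf T}Z_0\le x)\big|\xrightarrow{p}0$.
- (ii) $v^{\mathsf T}Z_0$ converges in distribution to a law that is symmetric about zero and has a continuous CDF $H_v$.

We exclude $v=0$, for which (ii) cannot hold. Kluger et al. also require $H_v$ to be strictly increasing, which we do not need.

### 2.2 Joint limit of finitely many replicates

Let $b_1,b_2,\dots$ be IID uniform on $\{1,\dots,B\}$ and independent of everything else. These indices appear only in the analysis.

**Proposition 2.1.** *Under Assumption 3, for every $k\ge1$ and all nonzero $u,v\in\mathbb R^{3d}$,*

$$
\big(v^{\mathsf T}Z_0,\;u^{\mathsf T}Z_{b_1},\dots,u^{\mathsf T}Z_{b_k}\big)\xrightarrow{d}H_v\otimes H_u\otimes\cdots\otimes H_u .
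$$

*In particular, $Z_0$ and each $Z_{b_r}$ are $O_p(1)$.*

### 2.3 From the joint limit to coverage

The next proposition makes Section 1.2 precise. The variables $Y_b$ may change with $(N,B)$, and they need not be independent or exchangeable.

**Proposition 2.2.** *Let $Y_1,\dots,Y_B$ be real random variables, and let $T_0,T_1,\dots$ be IID, symmetric about zero, with a continuous CDF. Suppose that for every $k\ge1$,*

$$
(Y_{b_1},\dots,Y_{b_k})\xrightarrow{d}(T_0+T_1,\dots,T_0+T_k).\tag{1}
$$

*Then the empirical quantiles of $Y_1,\dots,Y_B$ satisfy $\mathbb P(Q_s<0<Q_t)\to t-s$ for all $0<s<t<1$.*

## 3 Bootstrap confidence intervals

### 3.1 The main algorithm and its validity

**Theorem 3.1** (Kluger et al., 2025, Theorem 3.1). *Suppose that Assumption 3 holds and that $\hat\Omega\xrightarrow{p}\Omega$ for a fixed matrix $\Omega$. Then for every $\alpha\in(0,1)$ and $j\in\{1,\dots,d\}$, the PTD bootstrap satisfies*

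$$
\lim_{N,B\to\infty}\mathbb P\big(\theta_j\in\mathcal C_j^{1-\alpha}\big)=1-\alpha .
$$

*Remark 1 (Tuning on the same resamples).* The original proof treats the tuned replicates as IID given the data and $\hat\Omega$. This need not be true when $\hat\Omega$ is computed from the resamples. Our proof uses nothing about $\hat\Omega$ beyond its convergence in probability, which is a hypothesis here as it is there.

*Remark 2 (Other quantile conventions).* Software often interpolates between adjacent order statistics. For each small $\varepsilon>0$ and all large $B$, such an $s$-quantile lies between $Q_{s-\varepsilon}$ and $Q_{s+\varepsilon}$. Since Proposition 2.2 holds at all levels, the limiting coverage is unchanged.

### 3.2 The faster procedure

Let $\hat S=\hat L\hat L^{\mathsf T}$ be an estimate of the covariance matrix of $\hat\gamma^\circ$, where the $d\times d$ matrix $\hat L$ is computed from the data. Algorithm 3 of Kluger et al. is the PTD bootstrap with $\hat\gamma^{\circ,(b)}$ replaced by $\hat\gamma^\circ+\hat LG_b$. Here $G_1,\dots,G_B$ are IID $\mathcal N(0,I_d)$ and independent of the data and the resamples. Write $\Sigma_\gamma^\circ=\mathrm{Var}\big(\bar W_1\tilde\Psi(\tilde X_1)\big)$.

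**Theorem 3.2** (Kluger et al., 2025, Theorem 3.2). *Suppose that Assumptions 1–3 hold, that $\hat\Omega\xrightarrow{p}\Omega$, and that $N\hat S\xrightarrow{p}\Sigma_\gamma^\circ$. Then the conclusion of Theorem 3.1 holds for the faster procedure.*

Kluger et al. take $\hat L$ to be the Cholesky factor and use continuity of that factorization. Our proof works for any factor.

## References

Aldous, D. J. (1985). Exchangeability and related topics. In *École d'Été de Probabilités de Saint-Flour XIII*, Lecture Notes in Mathematics 1117. Springer.

Bayes, T. (1763). An essay towards solving a problem in the doctrine of chances. *Philosophical Transactions of the Royal Society of London*, 53:370–418.

Bücher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *Journal of Theoretical Probability*, 32:1145–1165. arXiv:1706.01031.

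Chen, Y.-H. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. *Journal of the Royal Statistical Society, Series B*, 62:449–460.

Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. *Annals of Statistics*, 14:1453–1462.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics*, 23:169–192.

Huang, K. H. (2026). Data augmented bootstrap: Unifying confidence interval construction by approximate invariance. arXiv:2606.09049.

Kluger, D. M., Lu, K., Zrnic, T., Wang, S., and Bates, S. (2025). Prediction-powered inference with imputed covariates and nonuniform sampling. arXiv:2501.18577.

Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.

Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.

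Shao, J. and Tu, D. (1995). *The Jackknife and Bootstrap*. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zrnic, T. (2024). A note on the prediction-powered bootstrap. arXiv:2405.18379.

## A Proofs of the results from Section 2

Sections A.1, A.2 and B.1 together form the complete proof of the main theorem. Section B.2 treats the faster procedure.

### A.1 Proof of Proposition 2.1

By Assumption 3, $F_N(x):=\mathbb P(u^{\mathsf T}Z_1\le x\mid\mathcal D)\xrightarrow{p}H_u(x)$ for each $x$. The indices $b_1,\dots,b_k$ are distinct except with probability at most $k^2/B$. Conditioning on them and on $\mathcal D$ gives

$$
\mathbb P\big(v^{\mathsf T}Z_0\le x_0,\ u^{\mathsf T}Z_{b_r}\le x_r\text{ for }1\le r\le k\big)
=\mathbb E\Big[\mathbf 1\{v^{\mathsf T}Z_0\le x_0\}\prod_{r=1}^kF_N(x_r)\Big]+O(k^2/B).
$$

By bounded convergence, the product tends in $L^1$ to the constant $\prod_rH_u(x_r)$. The right side therefore tends to $H_v(x_0)\prod_rH_u(x_r)$. Taking $u$ and $v$ to be coordinate vectors gives the $O_p(1)$ claim. ∎

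### A.2 Proof of Proposition 2.2

Let $U$ and $U'$ be the fractions of indices $b$ with $Y_b\le0$ and with $Y_b<0$, respectively. By the definition of the quantiles,

$$
\{Q_s<0<Q_t\}=\{U'\ge s,\ U<t\}.\tag{2}
$$

Given $Y_1,\dots,Y_B$, the events $\{Y_{b_r}\le0\}$ are independent, each with probability $U$. The variables $-T_0,T_1,\dots,T_k$ are IID with a continuous CDF, so they almost surely have no ties and each is equally likely to be the largest. Hence (1) gives

$$
\mathbb E[U^k]=\mathbb P\Big(\max_{1\le r\le k}Y_{b_r}\le0\Big)\longrightarrow\mathbb P\Big(\max_{1\le r\le k}T_r\le-T_0\Big)=\frac1{k+1}=\int_0^1x^k\,dx .
$$

Polynomials are dense in $C[0,1]$, so $U\xrightarrow{d}V$ with $V$ uniform on $[0,1]$. The same calculation with $k=1$ and strict inequalities gives $\mathbb E[U']\to1/2$. Thus $\mathbb E|U-U'|=\mathbb E[U]-\mathbb E[U']\to0$, and $(U',U)\xrightarrow{d}(V,V)$. The probability of (2) tends to $\mathbb P(s\le V<t)=t-s$. ∎

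## B Proofs of the results from Section 3

Fix $j$. Let $\omega$ and $\hat\omega$ be the $j$th rows of $\Omega$ and $\hat\Omega$, written as columns, and let $e_j$ be the $j$th coordinate vector of $\mathbb R^d$. Put

$$
v=(e_j,-\omega,\omega)\ne0,\qquad \hat v=(e_j,-\hat\omega,\hat\omega),\qquad Y_b=\sqrt N\big(\hat\theta_j^{(b)}-\theta_j\big).
$$

The event $\{\theta_j\in\mathcal C_j^{1-\alpha}\}$ is the event $\{Q_{\alpha/2}<0<Q_{1-\alpha/2}\}$ for $Y_1,\dots,Y_B$. By Proposition 2.2, each theorem follows once we verify (1) with $T_0,T_1,\dots$ IID from $H_v$.

### B.1 Proof of Theorem 3.1

We have $\hat\theta_j^{(b)}=\hat v^{\mathsf T}\hat\zeta^{(b)}$ and $\theta_j=\hat v^{\mathsf T}\zeta$, so $Y_b=\hat v^{\mathsf T}(Z_0+Z_b)$. By hypothesis $\hat v-v=o_p(1)$, and by Proposition 2.1, $Z_0+Z_{b_r}=O_p(1)$. Therefore

$$
Y_{b_r}=v^{\mathsf T}Z_0+v^{\mathsf T}Z_{b_r}+o_p(1),\qquad r=1,\dots,k.
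$$

Proposition 2.1 with $u=v$ and Slutsky's lemma give (1). ∎

### B.2 Proof of Theorem 3.2

Put $u=(e_j,-\omega,0)\neq0$ and $\tau^2=\omega^{\mathsf T}\Sigma^\circ_\gamma\omega$. By Assumption 1, the weights $W_i$ and $\bar W_i$ are bounded and have conditional mean one given $(X_i,\tilde X_i)$. So the $\xi_i$ are IID, centered and square integrable. Assumption 2 and the central limit theorem give $Z_0\xrightarrow{d}\mathcal N(0,\Sigma)$ with $\Sigma=\mathbb E[\xi_1\xi_1^{\mathsf T}]$.

Since $W_1\bar W_1=0$, the third block of $\xi_1$ is uncorrelated with the first two. Thus $v^{\mathsf T}\Sigma v=u^{\mathsf T}\Sigma u+\tau^2$, and the centered normal laws $H_u$ and $H_v$ are related by convolution:

$$
H_v=H_u*\mathcal N(0,\tau^2).\tag{3}
$$

For the faster procedure, $Y_b=\hat v^{\mathsf T}(Z_0+Z_b')$, where $Z'_b$ is $Z_b$ with its third block replaced by $\sqrt N\hat LG_b$. The squared Frobenius norm of $\sqrt N\hat L$ is $\operatorname{tr}(N\hat S)=O_p(1)$, so $Z'_{b_r}=O_p(1)$. As in Section B.1,

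$$
Y_{b_r}=v^{\mathsf T}Z_0+u^{\mathsf T}Z_{b_r}+\sqrt N\,\omega^{\mathsf T}\hat LG_{b_r}+o_p(1),\qquad r=1,\dots,k.
$$

Given the data, the resamples and distinct values of $b_1,\dots,b_k$, the $k$ variables $\sqrt N\omega^{\mathsf T}\hat LG_{b_r}$ are IID $\mathcal N(0,\hat\tau^2)$, where $\hat\tau^2=N\omega^{\mathsf T}\hat S\omega\xrightarrow{p}\tau^2$. Replace them by $\hat\tau g_r$, with $g_1,\dots,g_k$ IID standard normal and independent of everything else. This changes the joint law of the leading terms by at most $k^2/B$ in total variation.

By Proposition 2.1 and Slutsky's lemma, $(Y_{b_r})_{r\le k}\xrightarrow{d}(T_0+T_r)_{r\le k}$, where $T_0,\dots,T_k$ are independent, $T_0\sim H_v$, and $T_r\sim H_u*\mathcal N(0,\tau^2)$ for $r\ge1$. By (3) they all have law $H_v$, which is (1). ∎
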